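\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=6.5in,textheight=9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\haus}{\operatorname{haus}}
\newcommand{\RSS}{\operatorname{RSS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Universal Recovery of the Null Region in Functional Linear Regression via Validated Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the null region of the coefficient function in functional linear regression can be recovered, and what recovery costs in prediction. We construct a single estimator whose support converges in Hausdorff distance to the true support for every square-integrable coefficient function and every predictor with an injective covariance operator. Injectivity is necessary. Nothing is assumed about eigenvalue decay, smoothness, signal strength or the shape of the support. The estimator modifies a pilot estimator chosen by the user. Given one derivative and a moment condition, the modification adds at most $O(z_n/\sqrt n)$ to the root prediction risk. Here $z_n$ may diverge arbitrarily slowly, and no method can keep it bounded. For mildly ill-posed designs, the same procedure adaptively locates the support at the minimax rate, including the logarithmic factor. We also show that, for every injective covariance, thresholded global minimizers of the functional SCAD criterion recover the null region in measure.
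\end{abstract}

\textit{keywords:} Hausdorff distance, locally sparse estimation, minimax rate, null region.

\section{Introduction}

Suppose that $n$ independent observations follow the functional linear model
\begin{equation}
Y_i=\mu+\int_0^1X_i(t)\beta(t)\,dt+\varepsilon_i .\label{model}
\end{equation}
The curves $X_i$ are copies of a centered process $X$ with $\E\int X^2<\infty$ and covariance operator $\Gamma$. The errors are $N(0,\sigma^2)$, with $\sigma>0$, and are independent of the curves. None of $\mu$, $\beta$, $\sigma$ and $\Gamma$ is known. We want an estimate that predicts well and is exactly zero where $\beta$ is zero. The difficulty is that $\Gamma$ is compact, so functions with very different supports can give nearly the same predictions.

The prediction problem is well understood. Cardot et al.\ (2003) and Crambes et al.\ (2009) analyzed spline estimators, and Cai and Yuan (2012) found the minimax rate over a reproducing kernel Hilbert space. These estimators have no exact zeros.

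Locally sparse estimators were proposed by James et al.\ (2009) and Zhou et al.\ (2013). Lin et al.\ (2015) combined a roughness penalty with a functional SCAD penalty to obtain the smooth and locally sparse (SLoS) estimator. Their Theorems 2 and 3 assert that some local minimizer of their criterion is consistent for prediction and identifies the null region away from its boundary. They assume bounded predictors, H\"older smoothness above $3/2$, and a condition on the small values of $\beta$. The two theorems give no rates and do not say which local minimizer to use. Their conditions also omit identifiability, without which no statistic can recover the null region.

Hall and Hooker (2016) showed that a covariance of full rank makes a truncated model identifiable. They estimated the endpoint of a support $[0,\theta]$ consistently under further assumptions, including eigenvalue decay. Guan et al.\ (2020) treated the same kind of support for smooth $\beta$ with a nested group bridge penalty. Zhu et al.\ (2026) proved region selection consistency in a single-index extension of \eqref{model}, assuming H\"older smoothness, finitely many active intervals and a minimum signal condition. In linear inverse problems, Proksch et al.\ (2018) located active regions by multiscale tests, for a known operator and probe functions in the range of its adjoint. To our knowledge, it has remained open whether identifiability alone suffices for recovery in \eqref{model}, and how accurately the support can be located.

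We show that it suffices. Our main result, Theorem \ref{t:main}, recovers the support of every $\beta\in L^2$ under every injective $\Gamma$, with tuning that depends on neither. Theorem \ref{t:cost} finds the exact order of the cost in prediction. The cost is small enough to preserve both the rate and the leading constant of a nonparametric pilot. Theorem \ref{t:rate} shows that the same procedure attains the minimax Hausdorff rate. These three theorems concern a new estimator. For the SLoS criterion itself, Theorem \ref{t:slos} gives a result for all global minimizers under injectivity.

Section \ref{s:method} revisits the SLoS criterion and constructs the new estimator. Section \ref{s:theory} states its properties, and Section \ref{s:end} discusses their limits. All proofs are in the Appendix.

\section{Methodology}\label{s:method}

Write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, and $|A|$ for Lebesgue measure. Fix an integer $m\ge0$, and let $H$ be the Sobolev space with norm $\|f\|_H^2=\sum_{j=0}^m\|D^jf\|^2$. Thus $H=L^2$ if $m=0$. Put $\|f\|_\Gamma^2=\ip{\Gamma f}{f}$, and use the same notation for sample covariance operators. These are always centered at the sample mean and divided by the sample size.

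The support $K(f)$ is the smallest closed set outside which $f=0$ almost everywhere. For continuous $f$, let $S(f)=\{f\ne0\}$ and $N(f)=\{f=0\}$. Then $K(f)$ is the closure of $S(f)$.

\subsection{Global Minimizers of the SLoS Criterion}

Let $1\le m\le d$, and let $\mathcal S_{dM}$ be the space of splines of degree $d$ on $M$ equal subintervals. The criterion of Lin et al.\ (2015) is
\begin{equation}
\frac1n\sum_{i=1}^n\bigl(Y_i-\mu-\ip{X_i}{b}\bigr)^2+\gamma\|D^mb\|^2+M\int_0^1p_\lambda(|b(t)|)\,dt,
\qquad b\in\mathcal S_{dM},\ \mu\in\mathbb R .\label{slos}
\end{equation}
The SCAD function $p_\lambda$ of Fan and Li (2001) is continuous and nondecreasing. It equals $\lambda u$ for $0\le u\le\lambda$ and $(a+1)\lambda^2/2$ for $u\ge a\lambda$, where $a>2$ is fixed. For small $\lambda$, the last term of \eqref{slos} therefore resembles a multiple of $M\lambda^2|S(b)|$. It is natural to give this term the same weight as the roughness.

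\begin{theorem}\label{t:slos}
Let $\beta\in H$, and suppose that $\|f\|_\Gamma>0$ for every nonzero $f\in H$. Suppose also that
\[
\gamma\to0,\qquad M/(n\gamma)\to0,\qquad \liminf M^{2m}\gamma>0,\qquad M\lambda^2\asymp\gamma .
\]
With probability tending to one, \eqref{slos} has a global minimizer. Any such minimizer $\check\beta$ satisfies
\[
\|\check\beta-\beta\|_{\Gamma_n}^2=o_P(\gamma),\qquad
\|\check\beta-\beta\|_H=o_P(1),\qquad
\bigl|\{|\check\beta|>\lambda\}\,\triangle\,S(\beta)\bigr|=o_P(1),
\]
where $\Gamma_n$ is the sample covariance operator of all $n$ curves.
\end{theorem}

The choice $M\asymp n^{1/(2m+1)}$, $\gamma=n^{-2m/(2m+1)}\log n$ and $\lambda=(\gamma/M)^{1/2}$ works for every injective $\Gamma$. However, convergence in measure permits short false intervals far from the support, and \eqref{slos} is not convex. The construction below avoids both problems.

\subsection{The Pilot Estimator}

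From now on $m\ge0$. Divide the data into a training sample of size $n_1\ge n/2$ and a validation sample of size $n_2=n-n_1$. For sample $l\in\{1,2\}$, let $\Gamma_l$ be its covariance operator, and put
\[
\RSS_l(b)=\frac1{n_l}\sum_i\bigl(Y_i-\bar Y-\ip{X_i-\bar X}{b}\bigr)^2,
\]
with the sum and the means taken within that sample. Define operators $T$ and $T_1$ on $H$ by $\ip{Tf}{g}_H=\ip{\Gamma f}{g}$ and $\ip{T_1f}{g}_H=\ip{\Gamma_1f}{g}$. The ridge estimator is
\[
\beta^{\gamma}=\arg\min_{b\in H}\{\RSS_1(b)+\gamma\|b\|_H^2\}.
\]

A \emph{pilot} is any $H$-valued estimator $\tilde\beta$ computed from the training sample. The \emph{default pilot} is $\beta^{\tilde\gamma}$, where $\tilde\gamma$ is the smallest $\gamma\ge1/n$ with $\tr\{T_1(T_1+\gamma)^{-1}\}\le n\gamma$. Set
\[
R=\|\tilde\beta\|_H+1,\qquad s^2=\RSS_1(0),\qquad \rho=(\log n)/n .
\]

\subsection{A Multiscale Scan}

Fix a nonnegative $\psi\in C_c^\infty(0,1)$ with integral one. For a closed dyadic interval $I=[x,x+|I|]\subset[0,1]$, let $\psi_I(t)=|I|^{-1}\psi((t-x)/|I|)$ and $\theta_I=\ip{\beta}{\psi_I}$. Let $g_I\in H$ satisfy $\ip{f}{g_I}_H=\ip{f}{\psi_I}$ for all $f\in H$, and put
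\begin{equation}
w_I=\bigl\{\rho\ip{g_I}{(T_1+\rho)^{-1}g_I}_H\bigr\}^{1/2}
=\sup\bigl\{\ip{f}{\psi_I}:\|f\|_H^2+\rho^{-1}\|f\|_{\Gamma_1}^2\le1\bigr\}.\label{w}
\end{equation}
Call $I$ \emph{flagged} if $|I|\ge1/n$ and
\[
|\ip{\beta^\rho}{\psi_I}|>(R+6s)w_I .
\]
Scanning over locations and scales follows D\"umbgen and Spokoiny (2001) and Proksch et al.\ (2018). The threshold includes the worst-case bias, as in Donoho (1994), so no range condition on $\psi_I$ is needed.

A long flagged interval may only touch the support, so the data must also select a resolution. Let $A^\epsilon$ be the closed $\epsilon$-neighborhood of $A$ in $[0,1]$, with $\emptyset^\epsilon=\emptyset$. For dyadic $\epsilon\in\{1,1/2,1/4,\dots\}$, let $U_\epsilon$ be the union of the flagged intervals of length at most $\epsilon$. Call $\epsilon$ \emph{admissible} if every flagged interval meets $(U_\epsilon)^\epsilon$.

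If no interval is flagged, put $U=\emptyset$. Otherwise $\epsilon=1$ is admissible and no $\epsilon<1/n$ is. We then put $U=U_{\hat\epsilon}$, where $\hat\epsilon$ is the smallest admissible value.

\subsection{The Validated Projection Estimator}

Setting the pilot to zero outside $U$ could spoil its predictions. We instead project it onto functions supported near $U$, and let the validation sample decide how near. Let $J=\lfloor\log_2n\rfloor$, $A_0=[0,1]$, and $A_j=U^{2^{-j}}$ for $1\le j\le J$. The sets
\[
\mathcal C_j=\{b\in H:K(b)\subset A_j,\ \|b\|_H\le R\}
\]
are nonempty, convex, weakly compact and decreasing in $j$. Given a tolerance $z_n>0$, proceed as follows.
\begin{description}
\item[Step 1.] Put $b_0=\tilde\beta$. For $j\ge1$, let $b_j$ minimize $\|b-\tilde\beta\|_{\Gamma_2}$ over $\mathcal C_j$, taking the minimizer of least $H$-norm.
\item[Step 2.] Say that $j$ \emph{passes} if $\RSS_2(b_j)\le\RSS_2(b_0)+z_n^2/n_2$.
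\item[Step 3.] Let $\hat\jmath$ be the largest $j$ such that $0,1,\dots,j$ all pass. Return $\hat\beta=b_{\hat\jmath}$ and $\hat K=A_{\hat\jmath}$.
\end{description}
The estimate $\hat\beta$ is exactly zero outside $\hat K$. Step 1 consists of at most $\log_2n$ convex least squares problems and does not use the validation responses. Stopping at the first failure is in the spirit of Lepski (1990).

\section{Theoretical Properties}\label{s:theory}

The Hausdorff distance is $\haus(A,B)=\inf\{\epsilon>0:A\subset B^\epsilon,\ B\subset A^\epsilon\}$. It is infinite when exactly one of the sets is empty. For $f$ extended by zero to $\mathbb R$, with Fourier transform $\mathcal Ff$, put $\|f\|_{(q)}^2=\int(1+u^2)^q|\mathcal Ff(u)|^2du$. Each result uses only some of the following conditions.
\begin{description}
\item[(C1)] $\|f\|_\Gamma>0$ for every nonzero $f\in H$.
\item[(C2)] $z_n\to\infty$, $z_n^2/n_2\to0$, $\|\tilde\beta-\beta\|_\Gamma=o_P(1)$ and $\|\tilde\beta\|_H=O_P(1)$.
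\item[(C3)] $m\ge1$, and $\E\{\|X\|^2\ip{X}{f}^2\}\le c_1^2\|f\|_\Gamma^2$ for all $f\in L^2$.
\item[(C4)] For some $q>0$, all $f\in H$ and all $\varphi\in C_c^\infty(0,1)$,
\[
|\ip{f}{\varphi}|\le c_2\|f\|_\Gamma\|\varphi\|_{(q)}
\qquad\text{and}\qquad
\|f\|_\Gamma\le c_2\|f\|_{(-q)} .
\]
\end{description}
Condition (C2) does not restrict the model. By Lemma \ref{l:pilot}, it holds for every design, uniformly over bounded subsets of $H$, if we take the default pilot, $n_2=\lfloor n/2\rfloor$ and $z_n=\log n$.

The inequality in (C3) is the moment condition of Bach and Moulines (2013). It holds if $\|X\|$ is bounded. By Cauchy--Schwarz, it also holds if $\E\ip{X}{f}^4\le C\|f\|_\Gamma^4$ for all $f$, and hence for Gaussian $X$.

Condition (C4) describes ill-posedness of degree $q$ and implies (C1). It holds for stationary processes with spectral density of order $(1+u^2)^{-q}$, since then $\|f\|_\Gamma\asymp\|f\|_{(-q)}$. Integration by parts shows that Brownian motion satisfies it with $q=1$.

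\begin{theorem}\label{t:main}
Let $m\ge0$ and $\beta\in H$, and assume (C1) and (C2).
\begin{enumerate}
\item[(i)] Both $\haus(\hat K,K(\beta))$ and $\haus(K(\hat\beta),K(\beta))$ tend to zero in probability. If $\beta=0$, then $P(\hat\beta=0)\to1$.
\item[(ii)] $\|\hat\beta-\beta\|_\Gamma=o_P(1)$. If $m\ge1$, then also $\|\hat\beta-\beta\|_\infty=o_P(1)$.
\end{enumerate}
Conversely, if (C1) fails, then no set-valued statistic is Hausdorff consistent for $K(\beta)$ at every $\beta\in H$.
\end{theorem}

With $m=0$, the theorem covers every $\beta\in L^2$, including functions with jumps or with infinitely many null intervals. With $m=1$, it gives the conclusions of Theorem 3 of Lin et al.\ (2015) for a fully specified estimator. Indeed, with probability tending to one, $\hat\beta$ vanishes on the whole complement of $K(\beta)^\epsilon$ and has the sign of $\beta$ throughout any given compact subset of $S(\beta)$.

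Their conditions cannot replace (C1). If $X$ is bounded and $\int X=0$, then $\beta\equiv0$ and $\beta\equiv1$ both satisfy those conditions, yet they generate the same data.

We next compare $\hat\beta$ with the pilot. Part (i) below holds for every sample size and does not require (C1) or (C2).

\begin{theorem}\label{t:cost}
Assume (C3).
\begin{enumerate}
\item[(i)] For every pilot, every $z_n>0$ and every $\beta\in H$,
\[
\bigl\{\E\bigl(\|\hat\beta-\beta\|_\Gamma^2\mid\text{training sample}\bigr)\bigr\}^{1/2}
\le\|\tilde\beta-\beta\|_\Gamma+\frac{z_n+2\sigma+3c_1(1+\|\tilde\beta\|_H+\|\beta\|_H)}{\sqrt{n_2}} .
\]
\item[(ii)] Let $g\in H$ with $\|g\|_\Gamma>0$, and let $\mathcal B=\{ug:|u|\le1\}$. Some $\mathcal B$-valued pilot has $\sup_{\beta\in\mathcal B}\E\|\tilde\beta-\beta\|_\Gamma^2=O(1/n)$. However, every estimator $\beta^*$ with $P(\beta^*=0)\to1$ at $\beta=0$ satisfies
\[
n\sup_{\beta\in\mathcal B}\E\|\beta^*-\beta\|_\Gamma^2\to\infty .
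\]
\end{enumerate}
\end{theorem}

Thus support recovery can be added to any pilot that is consistent and bounded in $H$, at a cost $O(z_n/\sqrt n)$ in root risk, for every $z_n\to\infty$ with $z_n=o(\sqrt n)$. A cost $O(1/\sqrt n)$ is impossible in general.

Part (ii) is the argument of Yang (2005) and Leeb and P\"otscher (2008), included to show that part (i) is sharp. For lists of parametric models and cumulative risk, van Erven et al.\ (2012) combined consistent selection with minimax rates by a different method.

\begin{corollary}\label{c}
Assume (C3), let $\mathcal B$ be bounded in $H$, and take $z_n=\log n$.
\begin{enumerate}
\item[(i)] Suppose that the eigenvalues of $T$ satisfy $\tau_j=O(j^{-2r})$ with $r>1/2$. With the default pilot and $n_2=\lfloor n/2\rfloor$, we have $\sup_{\mathcal B}\E\|\hat\beta-\beta\|_\Gamma^2=O(n^{-2r/(2r+1)})$.
\item[(ii)] Suppose that $\sup_{\mathcal B}\E\|\tilde\beta\|_H^2=O(1)$ and $\sup_{\mathcal B}\E\|\tilde\beta-\beta\|_\Gamma^2\le(c+o(1))n_1^{-u}$ with $0<u<1$. With $n_2=\lfloor n/\log n\rfloor$, we have $\sup_{\mathcal B}\E\|\hat\beta-\beta\|_\Gamma^2\le(c+o(1))n^{-u}$.
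\end{enumerate}
\end{corollary}

When $\tau_j\asymp j^{-2r}$, the rate in (i) is the minimax rate of Cai and Yuan (2012).

A rate for the support requires a lower bound on the signal. Call a continuous function $\beta$ \emph{$(\alpha,c)$-thick}, where $\alpha,c>0$, if for every $x\in K(\beta)$ and $r\in(0,1]$ the set $[x-r,x+r]\cap[0,1]$ contains an interval of length $cr$ on which $|\beta|\ge cr^\alpha$. This allows sign changes and any number of components. Related conditions are used for density level sets (Tsybakov, 1997; Singh et al., 2009). Put
\[
\delta_n=\Bigl(\frac{\log n}{n}\Bigr)^{1/(2\alpha+2q+1)} .
\]
For $p=p'+\nu$, with $p'$ an integer and $\nu\in(0,1]$, let $C^p$ denote the H\"older space $C^{p',\nu}[0,1]$.

\begin{theorem}\label{t:rate}
Assume (C3) and (C4).
\begin{enumerate}
\item[(i)] Let $\mathcal B$ be a relatively compact subset of $H$ consisting of $(\alpha,c)$-thick functions, and let (C2) hold uniformly on $\mathcal B$. Then $\haus(\hat K,K(\beta))=O_P(\delta_n)$ uniformly on $\mathcal B$.
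\item[(ii)] Let $\alpha\ge p>m$ and $L>0$. Let $\mathcal B$ be the set of all $(\alpha,c)$-thick functions with $\|\beta\|_{C^p}\le L$, where $c$ is sufficiently small. There is $c'>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{K^*}\ \sup_{\beta\in\mathcal B}P\{\haus(K^*,K(\beta))\ge c'\delta_n\}\ge\tfrac12 .
\]
The infimum includes estimators that know $\mu$, $\sigma$ and the law of $X$.
\end{enumerate}
\end{theorem}

The class in (ii) is relatively compact in $H$ by the Arzel\`a--Ascoli theorem. Hence $\delta_n$ is its minimax rate, and $\hat K$ attains that rate without knowing $\alpha$, $q$, $p$, $c$ or $L$.

Part (i) also applies to a single function. The coefficient in Case II of the simulations of Lin et al.\ (2015) has two corners, so their smoothness condition excludes it. It belongs to $H$ for $m=1$ and is $(1,c)$-thick. With Brownian predictors, its support is therefore located at the rate $(\log n/n)^{1/5}$.

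\section{Concluding Remarks}\label{s:end}

The null region can be recovered for every coefficient function exactly when the covariance is injective. Injectivity works through weak compactness: among functions of bounded norm, good prediction forces every local average to converge. Eigenvalue and signal conditions are needed only to quantify the speed.

The results have limits. Theorem \ref{t:main} is pointwise in $\beta$, as it must be, because arbitrarily small bumps cannot be detected uniformly. Theorem \ref{t:slos} concerns global minimizers and makes no claim about the local quadratic algorithm. The lower bound in Theorem \ref{t:rate} uses a growing number of components, and we do not claim that its logarithm is needed when that number is bounded. We have assumed Gaussian errors and fully observed curves, and we have not studied numerical performance.

\appendix
\section{Proofs}

Constants $C$ may change from line to line. For $l=1,2$, put $\Delta_l=\sup_{\|f\|_H\le1}(\|f\|_\Gamma-\|f\|_{\Gamma_l})\ge0$, so that
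\begin{equation}
\|f\|_\Gamma\le\|f\|_{\Gamma_l}+\Delta_l\|f\|_H .\label{delta}
\end{equation}
Since $\E\|X\|^2<\infty$, the law of large numbers for Hilbert--Schmidt operators gives $\Delta_l\le\|\Gamma_l-\Gamma\|_{\rm op}^{1/2}=o_P(1)$ as $n_l\to\infty$. The same holds for the full sample. Let $Z\in H$ satisfy $\ip{Z}{f}_H=\ip{X}{f}$ for all $f\in H$, and define $Z_i$ likewise. Then $\|Z\|_H\le\|X\|$, and $T$ is the covariance operator of $Z$.

\subsection{Preliminary Lemmas}

The first lemma is a form of Ehrling's lemma. Its compactness argument is standard in regularization theory (Engl et al., 1996).

\begin{lemma}\label{l:weak}
Assume (C1). Let $\omega(f)=|\ip{f}{g}_H|$ for a fixed $g\in H$, or let $m\ge1$ and $\omega(f)=\|f\|_\infty$. For every $\eta>0$ there is $C_\eta$ such that
\[
\omega(f)\le\eta\|f\|_H+C_\eta\|f\|_\Gamma\qquad(f\in H).
\]
In particular, $\|f_n\|_H=O_P(1)$ and $\|f_n\|_\Gamma=o_P(1)$ imply $\omega(f_n)=o_P(1)$.
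\end{lemma}

\begin{proof}
Otherwise there are $f_j$ with $\|f_j\|_H=1$ and $\omega(f_j)>\eta+j\|f_j\|_\Gamma$. As $\omega$ is bounded on the unit ball, $\|f_j\|_\Gamma\to0$. A subsequence converges weakly to some $f$ with $\|f\|_\Gamma=0$, so $f=0$. Along it $\omega(f_j)\to0$, where for the supremum norm we use the compact embedding of $H$ in $C[0,1]$. This is a contradiction.
\end{proof}

\begin{lemma}\label{l:cov}
Under (C3), $\E\Delta_l^2\le9c_1^2/n_l$.
\end{lemma}

\begin{proof}
Let $\phi_i$ be $H$-orthonormal eigenvectors of $T$ for its positive eigenvalues $\tau_i$. Then $Z=\sum_i\zeta_i\phi_i$, with uncorrelated $\zeta_i$ of variance $\tau_i$. Let $V_{ij}$ be $\E\zeta_i\zeta_j$ minus the average of $\zeta_i\zeta_j$ over sample $l$, and put $G^2=\sum_{i,j}V_{ij}^2/(\tau_i+\tau_j)$.

For $f\in H$, let $f_i=\ip{f}{\phi_i}_H$, and let $v(f)^2$ be the sample average of $\ip{X}{f}^2$. By Cauchy--Schwarz,
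\[
\|f\|_\Gamma^2-v(f)^2=\sum_{i,j}f_if_jV_{ij}\le\sqrt2\,G\|f\|_H\|f\|_\Gamma .
\]
Hence $\|f\|_\Gamma-v(f)\le\sqrt2\,G\|f\|_H$. Since $v(f)\le\|f\|_{\Gamma_l}+\|\bar X\|\|f\|_H$, we obtain $\Delta_l\le\sqrt2\,G+\|\bar X\|$.

Next, $\sum_ie^{-t\tau_i}\zeta_i^2=\ip{Z}{e^{-tT}Z}_H=\ip{X}{e^{-tT}Z}$. Therefore
\[
n_l\E G^2\le\sum_{i,j}\frac{\E\zeta_i^2\zeta_j^2}{\tau_i+\tau_j}
=\int_0^\infty\E\ip{X}{e^{-tT}Z}^2dt
\le\int_0^\infty\E\bigl\{\|X\|^2\|e^{-tT}Z\|^2\bigr\}dt .
\]
Each $L^2$ coordinate of $e^{-tT}Z$ is a bounded linear functional of $X$. By (C3), the last integrand is at most $c_1^2\E\|e^{-tT}Z\|^2=c_1^2\sum_i\tau_ie^{-2t\tau_i}\|\phi_i\|^2$. Thus $2n_l\E G^2\le c_1^2\sum_i\|\phi_i\|^2$.

The last sum is at most the squared Hilbert--Schmidt norm of the inclusion $H\to L^2$. For $m\ge1$ this norm is largest at $m=1$, where the cosine basis gives $\sum_{j\ge0}(1+\pi^2j^2)^{-1}<2$.

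Finally, summing (C3) over a basis gives $\E\|X\|^4\le c_1^2\E\|X\|^2$. So $\E\|X\|^2\le c_1^2$ and $\E\|\bar X\|^2\le c_1^2/n_l$. Minkowski's inequality completes the proof.
\end{proof}

\begin{lemma}\label{l:pilot}
Uniformly over bounded subsets of $H$, the default pilot has $\E\|\tilde\beta\|_H^2=O(1)$ and $\|\tilde\beta-\beta\|_\Gamma=o_P(1)$. If (C3) holds and $\tau_j=O(j^{-2r})$ with $r>1/2$, then also $\E\|\tilde\beta-\beta\|_\Gamma^2=O(n^{-2r/(2r+1)})$, with the same uniformity.
\end{lemma}

\begin{proof}
Let $\xi=n_1^{-1}\sum_i\varepsilon_i(Z_i-\bar Z)$, summed over the training sample. Given the curves, $\xi$ is centered Gaussian with covariance $\sigma^2T_1/n_1$, and
\begin{equation}
\beta^\gamma-\beta=(T_1+\gamma)^{-1}(\xi-\gamma\beta).\label{ridge}
\end{equation}
Write $\mathcal N(\gamma)=\tr\{T_1(T_1+\gamma)^{-1}\}$. As $\tilde\gamma$ depends only on the curves,
\[
\E\bigl(\|\tilde\beta-\beta\|_{\Gamma_1}^2+\tilde\gamma\|\tilde\beta-\beta\|_H^2\mid\text{curves}\bigr)
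\le\tilde\gamma\|\beta\|_H^2+\frac{\sigma^2\mathcal N(\tilde\gamma)}{n_1}
\le\tilde\gamma(\|\beta\|_H^2+2\sigma^2).
\]
This bounds $\E\|\tilde\beta\|_H^2$. With \eqref{delta}, it also gives
\[
\E(\|\tilde\beta-\beta\|_\Gamma^2\mid\text{curves})\le2(\tilde\gamma+\Delta_1^2)(\|\beta\|_H^2+2\sigma^2).
\]
Consistency follows from $\tilde\gamma\le\max\{1/n,(\tr T_1/n)^{1/2}\}$.

For any $\gamma\ge1/n$, monotonicity of $\mathcal N$ gives $\tilde\gamma\le\max\{\gamma,\mathcal N(\gamma)/n\}$. Computing the trace in an eigenbasis of $T$ gives $\E\mathcal N(\gamma)\le\sum_j\min(1,\tau_j/\gamma)=O(\gamma^{-1/(2r)})$. Take $\gamma=n^{-2r/(2r+1)}$ and apply Lemma \ref{l:cov}.
\end{proof}

\subsection{Proof of Theorem \ref{t:slos}}

We first construct splines $b_M\in\mathcal S_{dM}$ such that, as $M\to\infty$,
\begin{equation}
\|b_M-\beta\|_H+M^m\|b_M-\beta\|\to0,\qquad\limsup|S(b_M)|\le|S(\beta)| .\label{approx}
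\end{equation}
We use the local quasi-interpolant $Q_M$ (Schumaker, 2007, Chapter 6). It is a linear map into $\mathcal S_{dM}$, and $(Q_Mf)(t)$ depends only on the values of $f$ within distance $C/M$ of $t$. For $f$ with $r$ derivatives in $L^2$,
\[
\|D^j(f-Q_Mf)\|\le CM^{j-r}\|D^rf\|,\qquad 1\le r\le d+1,\quad 0\le j\le\min(r,d).
\]
Put $[f]_M=\|f\|_H+M^m\|f\|$. Then $[f-Q_Mf]_M\le C\|f\|_H$ on $H$, and $[f-Q_Mf]_M=O(1/M)$ for smooth $f$. By density, $[\beta-Q_M\beta]_M\to0$.

Let $F$ be the closed set of accumulation points of $N(\beta)$, and let $O_1,O_2,\dots$ be the components of $[0,1]\setminus F$. Isolated zeros are countable, so $\sum_i|O_i|=|S(\beta)|$. By Rolle's theorem, $D^j\beta=0$ on $F$ for $j<m$. Hence each $\beta1_{O_i}$ belongs to $H$, with derivatives $(D^j\beta)1_{O_i}$, and these functions are orthogonal in $H$.

Let $v_M$ be the sum of the $\beta1_{O_i}$ with $|O_i|<1/M$. Dominated convergence gives $\|v_M\|_H\to0$. Each of these short intervals has an endpoint in $F$, so Poincar\'e's inequality gives $\|v_M\|\le M^{-m}\|D^mv_M\|$. Thus $[v_M]_M\to0$. For $b_M=Q_M(\beta-v_M)$ we get
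\[
[\beta-b_M]_M\le[\beta-Q_M\beta]_M+[v_M]_M+C\|v_M\|_H\to0 .
\]
Locality gives $|S(b_M)|\le|S(\beta)|+C\sum_i\min(|O_i|,1/M)$, and the last sum tends to zero. This proves \eqref{approx}.

Now $\|f\|_H\le C(\|D^mf\|+\|f\|_\infty)$. By Lemma \ref{l:weak} and \eqref{delta} for the full sample, with probability tending to one,
\begin{equation}
\|f\|_H\le C(\|D^mf\|+\|f\|_{\Gamma_n})\qquad\text{for all }f\in H.\label{coercive}
\end{equation}
On this event, the criterion minimized over $\mu$ is continuous and coercive on $\mathcal S_{dM}$, so it has a global minimizer.

Project the error vector onto the space $\{(\ip{X_i-\bar X}{b})_{i\le n}:b\in\mathcal S_{dM}\}$, whose dimension is at most $M+d$. This gives a random variable $V$ with $\E V^2\le\sigma^2(M+d)/n=o(\gamma)$ and
\[
\Bigl|\frac1n\sum_i\varepsilon_i\ip{X_i-\bar X}{b}\Bigr|\le V\|b\|_{\Gamma_n}\qquad(b\in\mathcal S_{dM}).
\]
Put $\pi=p_\lambda/p_\lambda(\infty)\in[0,1]$ and $\kappa_n=Mp_\lambda(\infty)/\gamma\asymp1$. The tuning conditions imply $M\to\infty$, $\lambda\to0$ and $\|b_M-\beta\|_{\Gamma_n}^2=o_P(\gamma)$. Compare the criterion at $\check\beta$ and at $b_M$, and use
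\[
2V\|\check\beta-b_M\|_{\Gamma_n}\le\tfrac12\|\check\beta-\beta\|_{\Gamma_n}^2+3V^2+\|b_M-\beta\|_{\Gamma_n}^2 .
\]
After division by $\gamma$, \eqref{approx} yields
\begin{equation}
\frac{\|\check\beta-\beta\|_{\Gamma_n}^2}{2\gamma}+\|D^m\check\beta\|^2+\kappa_n\int_0^1\pi(|\check\beta|)
\le\|D^m\beta\|^2+\kappa_n|S(\beta)|+o_P(1).\label{basic}
\end{equation}

By \eqref{coercive} and \eqref{delta}, $\|\check\beta\|_H=O_P(1)$ and $\|\check\beta-\beta\|_\Gamma=o_P(1)$. Lemma \ref{l:weak} then gives $\|\check\beta-\beta\|_\infty=o_P(1)$ and $\ip{D^m(\check\beta-\beta)}{D^m\beta}=o_P(1)$. For each $\eta>0$, it follows that $\pi(|\check\beta|)=1$ on $\{|\beta|>\eta\}$ with probability tending to one. Hence $\int_{S(\beta)}\pi(|\check\beta|)=|S(\beta)|+o_P(1)$, and \eqref{basic} becomes
\[
\frac{\|\check\beta-\beta\|_{\Gamma_n}^2}{2\gamma}+\|D^m(\check\beta-\beta)\|^2+\kappa_n\int_{N(\beta)}\pi(|\check\beta|)=o_P(1).
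\]
This proves the first two claims. Since $\pi(\lambda)=2/(a+1)$, it also gives $|\{|\check\beta|>\lambda\}\cap N(\beta)|=o_P(1)$. Uniform convergence gives $|\{|\check\beta|\le\lambda\}\cap S(\beta)|=o_P(1)$. \qed

\subsection{The Scan and the Projections}

\begin{lemma}\label{l:scan}
Assume (C1), and let (C2) hold uniformly on a relatively compact set $\mathcal B\subset H$. With probability tending to one, uniformly on $\mathcal B$, we have $\|\beta\|_H\le R$ and
\[
|\ip{\beta^\rho}{\psi_I}-\theta_I|\le(R+6s)w_I\qquad\text{for all dyadic $I$ with }|I|\ge1/n .
\]
On this event, every flagged interval meets $K(\beta)$, and every such $I$ with $|\theta_I|>2(R+6s)w_I$ is flagged. Moreover, $R+6s=O_P(1)$ uniformly on $\mathcal B$.
\end{lemma}

\begin{proof}
By relative compactness, there is a finite set $\mathcal G$ of unit vectors of $H$ such that $\max_{g\in\mathcal G}\ip{\beta}{g}_H\ge\|\beta\|_H-1/2$ on $\mathcal B$. Applying Lemma \ref{l:weak} to each $g$ gives $\|\tilde\beta\|_H\ge\|\beta\|_H-1/2-o_P(1)$ uniformly. Hence $P(\|\beta\|_H\le R)\to1$.

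Condition on the curves and use \eqref{ridge}. Because $\rho^2(T_1+\rho)^{-2}\le\rho(T_1+\rho)^{-1}$, the absolute bias of $\ip{\beta^\rho}{\psi_I}$ is at most $\|\beta\|_Hw_I$. Its Gaussian part has variance at most $\sigma^2w_I^2/(n_1\rho)\le2\sigma^2w_I^2/\log n$. There are fewer than $2n$ intervals. So all the Gaussian parts are bounded by $3\sigma w_I$ in absolute value, except with probability at most $4n^{-5/4}$.

Given the curves, $n_1s^2/\sigma^2$ is a noncentral chi-square variable with $n_1-1$ degrees of freedom. It dominates the central one stochastically, so $P(\sigma\le2s)\to1$ uniformly. This proves the displayed bound.

On that event a flagged interval has $\theta_I\ne0$, so it meets $K(\beta)$. The sufficient condition for flagging follows from the triangle inequality. The last claim follows from (C2) and $\E s^2\le\sigma^2+\|\beta\|_\Gamma^2$.
\end{proof}

The next lemma controls all the validation tests without a union bound. This is why $z_n$ may diverge arbitrarily slowly. Put $e_j=\|b_j-\beta\|_{\Gamma_2}$.

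\begin{lemma}\label{l:proj}
Conditionally on the training sample and the validation curves, the following hold.
\begin{enumerate}
\item[(i)] With probability at least $1-2\sigma^2/z_n^2$, every $j$ with $\beta\in\mathcal C_j$ passes.
\item[(ii)] For $u>0$, $P\{e_{\hat\jmath}>e_0+(z_n+u)/\sqrt{n_2}\}\le P\{N(0,1)>u/(2\sigma)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under the conditioning, all $\mathcal C_j$ and $b_j$ are fixed. Put $v_j=\|b_j-b_0\|_{\Gamma_2}$ and $W_j=n_2^{-1}\sum_i\varepsilon_i\ip{X_i-\bar X}{b_j-b_0}$, summed over the validation sample. The $W_j$ are jointly centered Gaussian, $W_0=0$, and $\E(W_l-W_j)^2=\sigma^2\|b_l-b_j\|_{\Gamma_2}^2/n_2$. Also
\begin{equation}
\RSS_2(b_j)-\RSS_2(b_0)=e_j^2-e_0^2-2W_j .\label{rss}
\end{equation}
The first-order condition for projection onto a convex set gives
\begin{equation}
\|f-b_j\|_{\Gamma_2}^2\le\|f-b_0\|_{\Gamma_2}^2-v_j^2\qquad(f\in\mathcal C_j).\label{pyth}
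\end{equation}

(i) For $l>j$ we have $b_l\in\mathcal C_j$, so \eqref{pyth} gives $\|b_l-b_j\|_{\Gamma_2}^2\le v_l^2-v_j^2$. Thus the increments of $W_j$ have variances no larger than those of $\sigma n_2^{-1/2}B(v_j^2)$, where $B$ is standard Brownian motion.

We use the Sudakov--Fernique inequality in the following form (Adler and Taylor, 2007, Theorem 2.2.3). If Gaussian vectors $G$ and $G'$ have equal means and $\E(G_l-G_j)^2\le\E(G_l'-G_j')^2$ for all $j,l$, then $\E\max_jG_j\le\E\max_jG'_j$. It yields
\[
\E\max_j(2W_j-v_j^2)\le\E\sup_{t\ge0}\{2\sigma n_2^{-1/2}B(t)-t\}=2\sigma^2/n_2 ,
\]
since $\sup_{t\ge0}\{cB(t)-t\}$ is exponential with mean $c^2/2$. The maximum is nonnegative, because its term with $j=0$ vanishes. By Markov's inequality, it exceeds $z_n^2/n_2$ with probability at most $2\sigma^2/z_n^2$. If $\beta\in\mathcal C_j$, then \eqref{pyth} with $f=\beta$ bounds \eqref{rss} by $2W_j-v_j^2$. This proves (i).

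(ii) Let $j$ be the first index with $e_j>e_0+(z_n+u)/\sqrt{n_2}$. If there is none, the event is empty. This index is fixed under the conditioning, and $0<v_j\le e_j+e_0$. On the event in question $\hat\jmath\ge j$, so $j$ passes. Since $z_n/\sqrt{n_2}\le e_j+e_0$, \eqref{rss} then gives
\[
2W_j\ge(e_j+e_0)(e_j-e_0)-\frac{z_n^2}{n_2}>\frac{(e_j+e_0)u}{\sqrt{n_2}}\ge\frac{v_ju}{\sqrt{n_2}} .
\]
The claim follows because $W_j\sim N(0,\sigma^2v_j^2/n_2)$.
\end{proof}

Let $\mathcal E$ be the intersection of the events in Lemma \ref{l:scan} and Lemma \ref{l:proj}(i).

\begin{lemma}\label{l:geom}
On $\mathcal E$, the following hold. If $\beta=0$, then $\hat K=\emptyset$ and $\hat\beta=0$. If $\beta\ne0$ and $K(\beta)\subset(U_\epsilon)^\epsilon$ for a dyadic $\epsilon\le1/8$, then $\haus(\hat K,K(\beta))\le5\epsilon$.
\end{lemma}

\begin{proof}
If $\beta=0$, no interval is flagged and $\beta$ belongs to every $\mathcal C_j$. So $\hat\jmath=J$, and $A_J=\emptyset$.

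Otherwise write $K=K(\beta)$. Every flagged interval meets $K$, and hence meets $(U_\epsilon)^\epsilon$. Thus $\epsilon$ is admissible, and $1/n\le\hat\epsilon\le\epsilon$. The intervals forming $U$ meet $K$ and have length at most $\epsilon$, so $U\subset K^\epsilon$. Each point of $K$ is within $\epsilon$ of a flagged interval of length at most $\epsilon$, and that interval meets $U^{\hat\epsilon}$. So $K\subset U^{3\epsilon}$.

Define $j\in\{1,\dots,J\}$ by $2^{-j}=4\epsilon$. Then $\beta\in\mathcal C_i$ for all $i\le j$, so $\hat\jmath\ge j$. Therefore $U\subset\hat K\subset U^{4\epsilon}\subset K^{5\epsilon}$ and $K\subset\hat K^{3\epsilon}$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

We begin with (ii). The pilot is independent of the validation curves, and $\|\hat\beta\|_H\le R$. With \eqref{delta}, this gives
\begin{equation}
\E(e_0^2\mid\text{training sample})\le\|\tilde\beta-\beta\|_\Gamma^2,\qquad
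\|\hat\beta-\beta\|_\Gamma\le e_{\hat\jmath}+\Delta_2(R+\|\beta\|_H).\label{transfer}
\end{equation}
By (C2) and Lemma \ref{l:proj}(ii), $\|\hat\beta-\beta\|_\Gamma=o_P(1)$. Since $R=O_P(1)$, Lemma \ref{l:weak} gives uniform convergence when $m\ge1$. For every $m\ge0$, it also gives $\ip{\hat\beta}{\psi_I}\to\theta_I$ in probability for each fixed $I$.

For (i), Lemma \ref{l:scan} with $\mathcal B=\{\beta\}$ and Lemma \ref{l:proj} show that $P(\mathcal E)\to1$. Lemma \ref{l:geom} settles the case $\beta=0$. Let $\beta\ne0$, and fix a dyadic $\epsilon\le1/8$.

For each $x\in K(\beta)$, there is a Lebesgue point $y\in(0,1)$ of $\beta$ with $|y-x|<\epsilon$ and $\beta(y)\ne0$. As dyadic intervals $I\ni y$ shrink, $\theta_I\to\beta(y)$. So $x$ is at distance less than $\epsilon$ from a dyadic interval with $|I|\le\epsilon$ and $\theta_I\ne0$. By compactness, a finite family $\mathcal I$ of such intervals serves all $x\in K(\beta)$. This family does not depend on $n$.

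Every $f$ in the supremum \eqref{w} satisfies
\begin{equation}
\|f\|_H\le1,\qquad\|f\|_\Gamma\le\sqrt\rho+\Delta_1 .\label{feasible}
\end{equation}
By Lemma \ref{l:weak}, $w_I\le\eta+C_\eta(\sqrt\rho+\Delta_1)$ for each $\eta>0$ and $I\in\mathcal I$. Thus $w_I=o_P(1)$, and all members of $\mathcal I$ are flagged with probability tending to one. On that event $K(\beta)\subset(U_\epsilon)^\epsilon$, so Lemma \ref{l:geom} gives $P\{\haus(\hat K,K(\beta))\le5\epsilon\}\to1$.

Also, with probability tending to one, $\ip{\hat\beta}{\psi_I}\ne0$ for all $I\in\mathcal I$. Then $K(\hat\beta)$ meets each of these intervals, and $K(\beta)\subset K(\hat\beta)^{2\epsilon}$. Since $K(\hat\beta)\subset\hat K$ and $\epsilon$ is arbitrarily small, (i) follows.

For the converse, let $g\in H$ be nonzero with $\|g\|_\Gamma=0$. Choose a smooth $f\ne0$ whose support omits a point of $K(g)$. That point belongs to $K(f+g)$, so $\haus(K(f),K(f+g))>0$. But $\ip{X}{g}=0$ almost surely, so the data have the same law under $f$ and $f+g$. \qed

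\subsection{Proofs of Theorem \ref{t:cost} and Corollary \ref{c}}

By Lemma \ref{l:proj}(ii), the positive part of $e_{\hat\jmath}-e_0-z_n/\sqrt{n_2}$ has conditional second moment at most $4\sigma^2/n_2$. Part (i) now follows from \eqref{transfer}, Lemma \ref{l:cov} and Minkowski's inequality, applied conditionally on the training sample.

For (ii), let $\beta=ug$. The training average $n_1^{-1}\sum_iY_i\ip{X_i}{g}/\|g\|_\Gamma^2$ has mean $u$. By (C3), its variance is $O(1/n)$ uniformly in $|u|\le1$. Truncating it to $[-1,1]$ and multiplying by $g$ gives the required pilot.

Now fix $v>0$. Under $\beta=0$, the log likelihood ratio of $\beta=vg/\sqrt n$ converges in law to $N(-\varsigma^2/2,\varsigma^2)$, where $\varsigma=v\|g\|_\Gamma/\sigma$. By Le Cam's first lemma, these alternatives are contiguous to $\beta=0$. Hence $P(\beta^*=0)\to1$ under them as well, and
\[
\liminf_{n\to\infty}n\sup_{\mathcal B}\E\|\beta^*-\beta\|_\Gamma^2\ge v^2\|g\|_\Gamma^2 .
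\]
Letting $v\to\infty$ proves (ii).

For the corollary, take $L^2$ norms over the training sample in Theorem \ref{t:cost}(i). The added term is $O(n^{-1/2}\log n)$ in the first case and $O(n^{-1/2}\log^{3/2}n)$ in the second. In both cases it is of smaller order than the bound on the root risk of the pilot, which Lemma \ref{l:pilot} supplies in the first case. \qed

\subsection{Proof of Theorem \ref{t:rate}}

\emph{Upper bound.} Scaling gives $\|\psi_I\|_{(q)}\le C|I|^{-q-1/2}$. By Lemma \ref{l:cov}, $P(\Delta_1\le\sqrt\rho)\to1$. On that event, (C4) and \eqref{feasible} give
\[
w_I\le C|I|^{-q-1/2}\sqrt\rho\qquad\text{for all }I .
\]
Given $\eta>0$, choose $\Lambda$ such that $P(R+6s>\Lambda)\le\eta$ on $\mathcal B$ for large $n$. Work on $\mathcal E\cap\{\Delta_1\le\sqrt\rho,\ R+6s\le\Lambda\}$, which has probability at least $1-\eta-o(1)$ uniformly on $\mathcal B$.

Let $\epsilon$ be the dyadic number in $[A\delta_n,2A\delta_n)$, where $A$ is a constant chosen below, and let $x\in K(\beta)$. By thickness, $[x-\epsilon,x+\epsilon]$ contains a dyadic interval $I$ with $c\epsilon/4\le|I|\le\epsilon$ on which $|\beta|\ge c\epsilon^\alpha$. For large $n$, $|I|\ge1/n$. As $\beta$ is continuous, it has one sign on $I$, so $|\theta_I|\ge c\epsilon^\alpha$. Therefore $I$ is flagged provided that
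\[
c\epsilon^\alpha>2\Lambda C(c\epsilon/4)^{-q-1/2}\sqrt\rho .
\]
Since $\delta_n^{\alpha+q+1/2}=\sqrt\rho$, this holds for a large enough $A$ that does not depend on $n$, $x$ or $\beta$. Then $K(\beta)\subset(U_\epsilon)^\epsilon$, and Lemma \ref{l:geom} gives $\haus(\hat K,K(\beta))\le10A\delta_n$.

\emph{Lower bound.} We hide one small bump among many possible positions while preserving thickness. Let $\varpi(t)=(t-4/9)_+^\alpha(5/9-t)_+^\alpha$, and let $\chi$ be $\varpi$ times an orthogonal polynomial of degree $\lceil q\rceil$ for the weight $\varpi$. Then $\chi\in C^p$, because $\alpha\ge p$. Its moments of order less than $\lceil q\rceil$ vanish, so
\begin{equation}
\int|u|^{-2q}|\mathcal F\chi(u)|^2du<\infty .\label{moments}
\end{equation}
The zeros of the polynomial are simple and lie in $(4/9,5/9)$, and $\alpha\ge1$. So on $[4/9,5/9]$, $|\chi|$ is at least a constant times the $\alpha$th power of the distance to its finitely many zeros there. It follows that $\chi$ is $(\alpha,c_0)$-thick for some $c_0>0$.

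Level $l\ge0$ of the middle-thirds Cantor construction consists of $2^l$ intervals $V=[v,v+3^{-l}]$. For each of them put
\[
\chi_V(t)=\kappa\,3^{-l\alpha}\chi(3^l(t-v)).
\]
The support of $\chi_V$ lies in the open middle third of $V$, at distance $3^{-l-2}$ from the complement of that third. These open thirds are disjoint for distinct $V$, across all levels. For a level $\ell$ and each $V$ of that level, define
\[
\beta_V=\chi_V+\sum_{V'\text{ of level less than }\ell}\chi_{V'} .
\]
The supports of two such functions are at Hausdorff distance at least $3^{-\ell-2}$.

We check that $\beta_V\in\mathcal B$. Each bump has $C^p$ norm at most $C\kappa$, since $\alpha\ge p$. The supports are disjoint, so at most two bumps contribute to any H\"older difference. Hence $\|\beta_V\|_{C^p}\le L$ for a small $\kappa>0$ independent of $\ell$.

For thickness, let $x$ lie in the support of a summand of level $l$, and let $r\in(0,1]$. If $r\le3^{-l}$, rescaling the thickness of $\chi$ gives the required interval. If $r>3^{-l}$, choose $l'\le l$ with $r/3<3^{-l'}\le r$. The Cantor interval of level $l'$ that contains $x$ lies in $[x-r,x+r]$, and its bump is a summand of $\beta_V$. The absolute value of that bump is at least $\kappa c_0(r/3)^\alpha$ on an interval of length $c_0r/3$. Thus $\beta_V$ is $(\alpha,c)$-thick for all $c\le c_03^{-\alpha}\min(1,\kappa)$.

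By (C4), \eqref{moments} and scaling, the Kullback--Leibler divergence between the laws of the data under $\beta_V$ and $\beta_{V'}$ is
\[
\frac{n}{2\sigma^2}\|\chi_V-\chi_{V'}\|_\Gamma^2\le Cn\,3^{-\ell(2\alpha+2q+1)} .
\]
Choose $\ell$ with $\eta\delta_n/3<3^{-\ell}\le\eta\delta_n$, for a constant $\eta>0$. The divergence is then at most $C\eta^{2\alpha+2q+1}\log n$, whereas
\[
\log2^\ell\sim\frac{\log2}{(2\alpha+2q+1)\log3}\,\log n .
\]
Fano's inequality states that any test among $N$ laws with pairwise divergences at most $\mathcal K$ has maximal error probability at least $1-(\mathcal K+\log2)/\log N$ (Yu, 1997). For small $\eta$ and large $n$, this is at least $1/2$. An estimator within Hausdorff distance less than $3^{-\ell-2}/2$ of $K(\beta_V)$ identifies $V$. The claim follows with $c'=\eta/54$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

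Adler, R. J. and Taylor, J. E. (2007). \emph{Random Fields and Geometry}. Springer.

Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \emph{Advances in Neural Information Processing Systems} 26.

Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. \emph{J. Amer. Statist. Assoc.} 107.

Cardot, H., Ferraty, F. and Sarda, P. (2003). Spline estimators for the functional linear model. \emph{Statist. Sinica} 13.

Crambes, C., Kneip, A. and Sarda, P. (2009). Smoothing splines estimators for functional linear regression. \emph{Ann. Statist.} 37.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22.

D\"umbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29.

Engl, H. W., Hanke, M. and Neubauer, A. (1996). \emph{Regularization of Inverse Problems}. Kluwer.

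Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96.

Guan, T., Lin, Z. and Cao, J. (2020). Estimating truncated functional linear models with a nested group bridge approach. \emph{J. Comput. Graph. Statist.} 29. Preprint arXiv:1809.05091.

Hall, P. and Hooker, G. (2016). Truncated linear models for functional data. \emph{J. R. Stat. Soc. B} 78. Preprint arXiv:1406.7732.

James, G. M., Wang, J. and Zhu, J. (2009). Functional linear regression that's interpretable. \emph{Ann. Statist.} 37.

Leeb, H. and P\"otscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{J. Econometrics} 142.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35.

Lin, Z., Cao, J., Wang, L. and Wang, H. (2015). A smooth and locally sparse estimator for functional linear regression via functional SCAD penalty. arXiv:1510.08547. Our comments refer to this version. A journal version is: Locally sparse estimator for functional linear regression models, \emph{J. Comput. Graph. Statist.} 26 (2017).

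Proksch, K., Werner, F. and Munk, A. (2018). Multiscale scanning in inverse problems. \emph{Ann. Statist.} 46. Preprint arXiv:1611.04537.

Schumaker, L. L. (2007). \emph{Spline Functions: Basic Theory}, 3rd edition. Cambridge University Press.

Singh, A., Scott, C. and Nowak, R. (2009). Adaptive Hausdorff estimation of density level sets. \emph{Ann. Statist.} 37.

Tsybakov, A. B. (1997). On nonparametric estimation of density level sets. \emph{Ann. Statist.} 25.

van Erven, T., Gr\"unwald, P. and de Rooij, S. (2012). Catching up faster by switching sooner. \emph{J. R. Stat. Soc. B} 74.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? \emph{Biometrika} 92.

Yu, B. (1997). Assouad, Fano, and Le Cam. In \emph{Festschrift for Lucien Le Cam}. Springer.

Zhou, J., Wang, N.-Y. and Wang, N. (2013). Functional linear model with zero-value coefficient function at sub-regions. \emph{Statist. Sinica} 23.

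Zhu, X., Li, Y., Ma, S. and Wu, M. (2026). Sparse Bayesian deep functional learning with structured region selection. arXiv:2602.20651.

\endgroup
\end{document}
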